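# Converting Unbounded and Non-Identical Samples into I.I.D. Gaussian Samples: The Exact Worst-Case Exponent under a Capacity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms are usually extended to unbounded and non-identical sampling one at a time. We ask instead how many i.i.d. samples with Gaussian noise can be simulated, in total variation, from $m$ such samples. The samples are independent, the outputs are subexponential, and the marginal and conditional distributions converge at rate $i^{-b}$ in dual Hölder norms. The input space has finite box dimension and the limit marginal is known. The regression function lies in a known Hölder-bounded class with metric entropy $O(\eta^{-r})$. We prove that $m^\nu$ samples with noise variance $O(\log^3m)$ can be simulated for every

$$\nu<\min\Big\{1,\ b,\ \frac4{2+r},\ \max\Big(\frac{2b}3,\ \alpha\Big)\Big\},$$

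where $\alpha=2/(2+r)$ for general classes and $\alpha=\max\{2/(2+r),1/r\}$ for convex symmetric classes. Both exponents are optimal in the worst case over such spaces and classes. So is the order $\log^3m$ of the variance, once $\nu>\alpha$. For $r\le2$ and $b>3/2$, all but $o(m)$ samples can be converted.

**Keywords:** Learning Theory, Non-Identical Sampling, Unbounded Sampling, Covering Number, Le Cam Deficiency

## 1. Introduction

Let $(X,d)$ be a compact metric space and $Z=X\times\mathbb R$. A distribution $\rho$ on $Z$ has a marginal $\rho_X$, conditional distributions $\rho(\cdot|x)$, and a regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The problem of learning $f_\rho$ is best understood for i.i.d. samples with bounded or Gaussian noise. Non-identical marginals were studied in [1] [2], and unbounded outputs in [3]. Nie and Wang [4] allowed both, let the conditional distributions drift as well, and derived a learning rate for empirical risk minimization. See [5] for recent work on nonstationary risk minimization.

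Each of these papers treats particular algorithms and losses. The question behind them is how much of the i.i.d. theory survives. We study this question for all procedures at once, by transforming the sample itself.

We use the sampling model of [4]. Fix $0<s\le1$, and let $\|h\|_{C^s}$ be the sum of the supremum norm and the Hölder seminorm of order $s$. The samples $z_i=(x_i,y_i)$ are independent, with laws $\rho^{(i)}$. For some $b>0$ and all $i$, $x$ and $h$,

$$\Big|\int h\,d\rho^{(i)}_X-\int h\,d\rho_X\Big|\le C_bi^{-b}\|h\|_{C^s(X)},\tag{1}$$

$$\Big|\int h(y)\,d\rho^{(i)}(y|x)-\int h(y)\,d\rho(y|x)\Big|\le C_bi^{-b}\|h\|_{C^s(\mathbb R)},\tag{2}$$

$$\int|y|^\ell d\rho(y|x)\le C_0\,\ell!\,M^\ell,\qquad\int|y|^\ell d\rho^{(i)}(y|x)\le C_0\,\ell!\,M^\ell,\qquad\ell=2,3,\dots\tag{3}$$

Write $\mathcal N(\cdot,\eta)$ for covering numbers, taken in the supremum norm for sets of functions. We assume that

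$$\mathcal N(X,\eta)\le C_X\eta^{-\kappa},\qquad0<\eta\le1,\tag{4}$$

for some finite $\kappa$, as holds for every compact subset of a Euclidean space. The hypothesis space is a compact set $\mathcal H\subset C(X)$ such that, for some $r>0$,

$$\sup_{h\in\mathcal H}\|h\|_{C^s}\le R,\qquad\log\mathcal N(\mathcal H,\eta)\le C_r\eta^{-r}\quad(\eta>0).\tag{5}$$

We call $\mathcal H$ a *ball* if it is convex and symmetric, as in [4]. Unlike [4], we require $f_\rho\in\mathcal H$.

**Example 1.** *On the Euclidean unit ball, consider the functions $x\mapsto h(w\cdot x)$ with $|w|\le1$, where $h$ is 1-Lipschitz and bounded by 1. In every dimension this class satisfies (5) with $s=r=1$. It is not convex in dimension two or more.*

**Definition 1.** *A converter is a Markov kernel $\Psi$ from $Z^m$ to $Z^n$. It may depend on $X$, $\rho_X$, $\mathcal H$ and the constants above, but not on the $\rho^{(i)}$ or on $\rho(\cdot|x)$. Let $G_{f,\tau}$ be the law of $(x,f(x)+\tau g)$, where $x\sim\rho_X$ and $g\sim N(0,1)$ are independent. The conversion error is*

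$$\Delta_m(n,\tau)=\inf_\Psi\ \sup\ d_{TV}\Big(\Psi\big(\rho^{(1)}\otimes\dots\otimes\rho^{(m)}\big),\ G_{f_\rho,\tau}^{\otimes n}\Big),$$

*where the supremum is over all distributions satisfying (1)–(3) with $f_\rho\in\mathcal H$.*

This is a deficiency in the sense of Le Cam [6]. It is nondecreasing in $n$ and nonincreasing in $\tau$. Suppose an estimator, test or confidence set succeeds with probability $1-\delta$ on $n$ i.i.d. samples with Gaussian noise of variance $\tau^2$. Applied to the converted data, it succeeds with probability at least $1-\delta$ minus the error of the converter.

Put $\alpha=2/(2+r)$ for general classes and $\alpha=\max\{2/(2+r),1/r\}$ for balls. Define

$$\nu^*=\min\Big\{1,\ b,\ \frac4{2+r},\ \max\Big(\frac{2b}3,\ \alpha\Big)\Big\}.$$

Our main results are as follows.

**Theorem 1.** *Assume (4) and (5), and let $\tau_m=23M\log^{3/2}m$. For every $0<\nu<\nu^*$ there are $\tilde C,c>0$ such that*

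$$\Delta_m(\lfloor m^\nu\rfloor,\tau_m)\le\tilde Cm^{-c}.$$

*If $r\le2$ and $b>3/2$, then also $\Delta_m(\lfloor m-3m/\log m\rfloor,\tau_m)=O(\log^{-3/2}m)$.*

In the next two theorems $C_b=C_0=M=1$. Each holds for general classes and for balls, with the corresponding value of $\alpha$.

**Theorem 2.** *For all $r,b,s$ and every $\nu>\nu^*$, there are $X,\rho_X,\mathcal H$ satisfying (4) and (5), and $c>0$, such that*

$$\liminf_{m\to\infty}\Delta_m(\lfloor m^\nu\rfloor,m^c)\ge\tfrac12.$$

**Theorem 3.** *For all $r,b,s$ and every $\nu$ with $\alpha<\nu\le1$, there are $X,\rho_X,\mathcal H$ satisfying (4) and (5), and $c>0$, such that*

$$\Delta_m(\lfloor m^\nu\rfloor,c\log^{3/2}m)\to1.$$

*This remains true if the supremum in Definition 1 is restricted to i.i.d. sampling.*

For balls, therefore, the worst-case exponent equals 1 exactly when either $r\le1$ and $b\ge1$, or $r\le2$ and $b\ge3/2$. For general classes only the second region remains.

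**Remark 1.** *The obvious converter learns $f_\rho$ and samples from the fitted model. It achieves the exponent $\min\{b,2/(2+r)\}$. Theorem 1 can double this exponent, and so reproduces features of $f_\rho$ that are too small to be learned.*

Reductions to Gaussian models are known for smoothness classes. Gaussian regression is equivalent to white noise above suitable smoothness thresholds [7] [8], and additive models are treated in [9]. Known non-Gaussian noise is handled in [10]. Unknown i.i.d. symmetric noise is handled in [11], on a regular grid and for Hölder smoothness above $3/4$. These results lose no logarithm, but they use the structure of the class and do not allow unknown drift. Theorem 3 shows that a logarithmic loss cannot be avoided under the capacity condition alone, even for balls with $1<r<2$.

Reductions that process one observation at a time appear in [12] [13], for specified source families. Related questions about producing samples without learning their law are studied in [14] [15]. To our knowledge, no earlier work determines the conversion exponent from a covering number condition.

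## 2. Error Decomposition

Throughout, $m$ is large and $f=f_\rho$. Positive constants $C,c$ may change from line to line, but do not depend on $m$ or on the unknown distributions. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf g$ for a standard Gaussian vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a list of points $\mathbf x$, $h(\mathbf x)$ is the vector of values of $h$. Put

$$I=\{i:m/\log m<i\le m\},\qquad\epsilon=(m/\log m)^{-b},\qquad\tau=8M\log^{3/2}m.$$

Only the samples indexed by $I$ are used.

Our main converters have two stages. The first selects a set $S\subset I$ independently of the sample, and replaces $y_i$ by a new label $y_i'$ for $i\in S$. The *ideal* first stage has instead $y_i'=f(x_i)+\tau g_i$, with independent standard normal $g_i$. The *sample error* $\mathcal S$ is the total variation distance between the real and ideal laws of $(S,(x_i,y_i')_{i\in S})$.

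The second stage maps these data to $n$ inputs $\mathbf x'$ and labels $\mathbf y''$. Suppose that, after the ideal first stage, $\mathbf y''$ is $N(\mu,\tau'^2I_n)$ conditionally on $\mathbf x'$ and a random vector $\mu$, with a constant $\tau'\in[\tau,\tau_m]$. Define the *drift error* and the *approximation error* by

$$\mathcal D=d_{TV}\big(\mathrm{law}(\mathbf x'),\rho_X^{\otimes n}\big),\qquad\mathcal A=\mathbb E\min\{1,|\mu-f(\mathbf x')|/\tau\}.$$

Two normal laws with covariance $\tau'^2I_n$ and means $\mu,\mu'$ are within $|\mu-\mu'|/\tau'$ in total variation. The triangle inequality therefore gives

$$\Delta_m(n,\tau_m)\le\mathcal S+\mathcal D+\mathcal A.\tag{6}$$

The next three sections bound these terms.

## 3. Drift Errors

The conditional drift will matter only through the means. Write $[y]_L$ for $y$ clipped to $[-L,L]$.

**Lemma 1.** *For all $x\in X$ and $i\in I$,*

$$\int e^{|y|/2M}d\rho^{(i)}(y|x)\le C,\qquad\Big|\int y\,d\rho^{(i)}(y|x)-f(x)\Big|\le\beta:=C\epsilon\log m.$$

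*Proof.* The first bound follows by expanding the exponential and using (3), and it also holds for $\rho(\cdot|x)$. Hence clipping at $L$ changes either mean by at most $Ce^{-L/2M}$. For $L\ge1$ the function $y\mapsto[y]_L$ has $C^s$ norm at most $3L$. Apply (2) with $L=2Mb\log m$. This truncation follows [4]. ∎

The marginals $\rho_X^{(i)}$ may be singular with respect to $\rho_X$, so the inputs have to be moved. We do this with the exponential mechanism of [16], followed by its Bayes reversal.

**Proposition 1.** *If $|S|=n$ and $n^{3/2}\epsilon\le1/4$, there is a second stage with*

$$\mathcal D+\mathcal A\le C(n^{3/2}\epsilon)^{1/2}+2/m.$$

*Proof.* Let $\lambda=n^{-1/4}\epsilon^{-1/2}$, so that $2\le\lambda\le m^{b/2}$. By (4), $X$ has a $\lambda^{-1/s}$-net $U$ with $\log|U|\le C\log m$. Define

$$q(u|x)=\frac{e^{-\lambda d(x,u)^s}}{\sum_{v\in U}e^{-\lambda d(x,v)^s}},\qquad u\in U.$$

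The denominator is at least $e^{-1}$. So for every $x$, a draw $u\sim q(\cdot|x)$ satisfies

$$d(x,u)^s\le C\lambda^{-1}\log m\tag{7}$$

except with probability $m^{-2}$. Also $q(u|x')\ge e^{-2\lambda d(x,x')^s}q(u|x)$, which gives $\|q(A|\cdot)\|_{C^s}\le3\lambda$ for all $A\subset U$.

Let $\Pi$ be the law of $(x,u)$ when $x\sim\rho_X$ and $u\sim q(\cdot|x)$. For $i\in S$, draw $u_i\sim q(\cdot|x_i)$. Then draw $x_i'$ from the conditional law of $x$ given $u=u_i$ under $\Pi$. Keep the label $y_i'$.

By (1), the law of $u_i$ is within $C\lambda\epsilon$ of the second marginal of $\Pi$. Thus $(x_i',u_i)_{i\in S}$ is within $Cn\lambda\epsilon$ of $\Pi^{\otimes n}$, and $\mathcal D\le Cn\lambda\epsilon$.

Outside an event of probability $Cn\lambda\epsilon+2/m$, inequality (7) holds for all the pairs $(x_i,u_i)$ and $(x_i',u_i)$. Since $\mu_i=f(x_i)$, we then have $|\mu-f(\mathbf x')|/\tau\le C\sqrt n/\lambda$. Finally, $n\lambda\epsilon=\sqrt n/\lambda=(n^{3/2}\epsilon)^{1/2}$. ∎

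**Remark 2.** *Only the step from $u_i$ to $x_i'$ uses $\rho_X$. If $\rho_X$ is unknown, one can output $u_i$. The same bound then holds with $\rho_X$ replaced in the target by the second marginal of $\Pi$.*

## 4. Sample Error Estimate

As in [17] [10], we center the labels at a pilot estimator. We need control of the fourth power of its error, and obtain it by running tests in the style of [18] at every scale. Form a pilot set $P$ by including each $i\in I$ independently with probability $1/\log m$.

**Lemma 2.** *There is an estimator $\hat f\in\mathcal H$, using the inputs, the set $P$ and the labels in $P$, with the following property. Conditionally on the inputs, with probability at least $1-1/m$,*

$$\sum_{i\in I}|\hat f(x_i)-f(x_i)|^p\le C\max\{1,m^{1-p/(2+r)}\}\log^3m+Cm\beta^p,\qquad p=2,4.$$

*Proof.* Consider the scales $\eta=2^{-j}R$, $j\ge0$, with $\eta>10\beta+1/m$. At each scale take an $\eta/8$-net of $\mathcal H$ of size at most $\exp(C\eta^{-r})$. For each pair $h_1,h_2$ in the net, form

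$$A=\{i\in I:h_1(x_i)-h_2(x_i)>3\eta/4\}.$$

Call $A$ *large* if $|A|\ge n_\eta:=C_1\eta^{-2-r}\log^2m$. Call $h\in\mathcal H$ *acceptable* if, at every scale and for every large $A$,

$$\Big|\frac1{|A|}\sum_{i\in A}\big(\mathbf 1_{i\in P}\,y_i\log m-h(x_i)\big)\Big|<\frac\eta5.$$

Let $\hat f$ be the first acceptable element of a fixed countable dense subset of $\mathcal H$, or a fixed element if there is none.

By (3), the $\ell$th absolute moment of $\mathbf 1_{i\in P}\,y_i\log m$ is at most $C_0\ell!M^\ell\log^{\ell-1}m$. By Bernstein's inequality, the average of these variables over $A$ deviates from its mean by $\eta/10$ or more with probability at most $2\exp(-c|A|\eta^2/\log m)$. For $C_1$ large, a union bound and Lemma 1 show that $f$ is acceptable with probability at least $1-1/m$. Acceptability is an open condition, so $\hat f$ is then acceptable too.

Choose $h_1,h_2$ within $\eta/8$ of $\hat f,f$. Their set $A$ contains every $i$ with $(\hat f-f)(x_i)>\eta$, and $\hat f-f>\eta/2$ on $A$. Since $\eta/2>2\eta/5$, this set cannot be large. By symmetry,

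$$\#\{i\in I:|\hat f(x_i)-f(x_i)|>\eta\}\le\min\{m,2n_\eta\}.$$

So the errors in $(\eta,2\eta]$ contribute at most $C\max\{1,m^{1-p/(2+r)}\}\log^2m$ to the sum. There are $O(\log m)$ scales, and the remaining errors are at most $20\beta+2/m$. ∎

We now transform each label by a kernel that is affine in the clipped residual. The resulting law depends on the unknown noise distribution only through the mean of that residual.

**Proposition 2.** *For $k\le m-3m/\log m$, there is a first stage with $|S|=k$ and*

$$\mathcal S^2\le C\Big(\frac{k\,m^{-\min\{1,4/(2+r)\}}}{\log^3m}+k\epsilon^2+\frac1m\Big).$$

*Proof.* Except with probability $1/m$, we have $|I\setminus P|\ge m-3m/\log m$. In that case let $S$ be a uniform $k$-subset of $I\setminus P$. Otherwise use a fixed $k$-subset of $I$.

Put $L=2M\log m$ and $u=4\sqrt{\log m}$, so that $\tau=Lu$. Let $\psi(z)=z\mathbf 1_{|z|\le u}$. For $i\in S$, draw $\zeta_i$ from the density

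$$\varphi(z)\Big(1+\frac{[y_i-\hat f(x_i)]_L}{\tau}\,\psi(z)\Big),$$

and set $y_i'=\hat f(x_i)+\tau\zeta_i$. This density is nonnegative because $\tau=Lu$, and has integral one because $\psi$ is odd.

Condition on the inputs, $P$, the pilot labels and $S$. The $\zeta_i$ are then independent, with densities of the form $\varphi(1+a_i\psi)$. The ideal law of $\zeta_i$ is $N(t_i,1)$, where $t_i=(f-\hat f)(x_i)/\tau\in[-1,1]$. By Lemma 1,

$$|a_i-t_i|\le(\beta+C/m)/\tau.$$

For $|t|\le1$, write

$$1+a\psi(z)-e^{tz-t^2/2}=(a-t)\psi(z)+t(\psi(z)-z)+(1+tz-e^{tz-t^2/2}).$$

The three terms have $L^4(\varphi)$ norms at most $C|a-t|$, $C/m$ and $Ct^2$. The function $e^{-tz+t^2/2}$ has bounded $L^2(\varphi)$ norm. By the Cauchy–Schwarz inequality, the $\chi^2$ divergence of the law of $\zeta_i$ from $N(t_i,1)$ is at most

$$C(t_i^4+\epsilon^2+m^{-2}).$$

The same bound holds for the Kullback–Leibler divergence. Sum over $i\in S$ and use Pinsker's inequality. On average over $S$,

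$$\sum_{i\in S}t_i^4\le\frac{2k}{m\tau^4}\sum_{i\in I}|\hat f(x_i)-f(x_i)|^4.$$

Lemma 2 with $p=4$ and Jensen's inequality finish the proof. ∎

The pilot estimator also gives the converter of Remark 1.

**Proposition 3.** *If $\nu<\min\{b,2/(2+r)\}$, then $\Delta_m(\lfloor m^\nu\rfloor,\tau_m)\le Cm^{-c}$.*

*Proof.* Take an $\eta$-net in $\mathcal H$ with $\eta=m^{-1/(2+r)}$. By the multiplicative Chernoff bound, with probability at least $1-1/m$ every $h$ in the net satisfies

$$\sum_{i\in I}\int(h-f)^2d\rho_X^{(i)}\le2\sum_{i\in I}(h-f)^2(x_i)+C(\eta^{-r}+\log m).$$

Since $\|(h-f)^2\|_{C^s}\le C$, condition (1) and Lemma 2 give, with probability at least $1-2/m$,

$$\int(\hat f-f)^2d\rho_X\le C\big(m^{-2/(2+r)}\log^3m+\epsilon\big).$$

Output $n=\lfloor m^\nu\rfloor$ fresh samples from $G_{\hat f,\tau_m}$. Given $\hat f$, their Kullback–Leibler divergence from the target is $n\int(\hat f-f)^2d\rho_X/(2\tau_m^2)$. Apply Pinsker's inequality. ∎

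## 5. Approximation Error and Total Error

For balls there is another second stage. We split $f$ into a part that can be carried to fresh inputs by a linear map, and a remainder that can be estimated more accurately than $f$ itself. Until the proof of Theorem 1, $\mathcal H$ is a ball and $1\le r<2$.

Let $w(K)=\mathbb E\sup_{v\in K}\langle\mathbf g,v\rangle$ be the Gaussian width. We use the contraction inequalities $w(AK)\le\|A\|w(K)$ and $\mathbb E\|A\mathbf g\|_B\le\|A\|\,\mathbb E\|\mathbf g\|_B$, where $\|\cdot\|_B$ is the norm with unit ball $B$.

We also use the theorem of Figiel, Tomczak-Jaegermann, Lewis and Pisier [19, Chapters 2–3]. For every symmetric convex body $B\subset\mathbb R^k$ there is a positive definite matrix $A$ with

$$\mathbb E\|\mathbf g\|_{AB}\le\sqrt k,\qquad w(AB)\le C\sqrt k\log(2k).\tag{8}$$

In the next two lemmas, $K\subset\mathbb R^N$ is the restriction of $\mathcal H$ to any $N$ points. The first uses a halving argument in the manner of [20].

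**Lemma 3.** *For $1\le J\le N$ there is a subspace $F$ with $\dim F\le J$ and*

$$w(P_{F^\perp}K)\le C\sqrt N\,J^{1/2-1/r}\log(2N).$$

*Proof.* Let $F$ be any subspace of dimension $k\ge2$, and put $\varrho=\sqrt N(C_r/k)^{1/r}$. By (5), $P_FK$ is covered by at most $e^k$ Euclidean balls of radius $\varrho$. Let $B$ be its closed $\varrho$-neighbourhood in $F$, and take $A$ from (8).

Let $F'\subset F$ be spanned by the eigenvectors of the $\lfloor k/2\rfloor$ smallest eigenvalues of $A$, and let $t$ be the largest of these eigenvalues. Then

$$\mathbb E\|P_{F'}\mathbf g\|_B=\mathbb E\|AP_{F'}\mathbf g\|_{AB}\le t\sqrt k.$$

So $\|\cdot\|_B$ has average at most $Ct$ on the unit sphere of $F'$. By polar coordinates and Jensen's inequality, $B\cap F'$ has at least the volume of a ball of radius $c/t$. It is also covered by at most $e^k$ balls of radius $2\varrho$. Hence $1/t\le C\varrho$.

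On $E=F\ominus F'$ the eigenvalues of $A$ are at least $t$. Therefore

$$w(P_EK)\le t^{-1}w(AB)\le C\sqrt N\,k^{1/2-1/r}\log(2N).$$

Start from $F=\mathbb R^N$ and replace $F$ by $F'$ until the dimension is at most $J$. Since $r<2$, these bounds sum geometrically. ∎

**Lemma 4.** *For $0<\ell<1$ there is a subspace $V$ such that every diagonal entry of $P_V$ is at most $\ell$, and*

$$w(P_{V^\perp}K)\le C\ell^{-3/2}N^{1-1/r}\log^2(2N).$$

*Proof.* We build an $N\times N$ matrix $Q$ row by row, starting with $B_0=\{1,\dots,N\}$. While $|B_j|\ge8/\ell$, apply Lemma 3 on the coordinates $B_j$ with $J=\ell|B_j|/8$. Let $P_j$ be the projection onto the resulting subspace, and put

$$B_{j+1}=\{i\in B_j:(P_j)_{ii}>\ell/4\}.$$

Since $\operatorname{tr}P_j\le J$, we have $|B_{j+1}|\le|B_j|/2$. For $i\in B_j\setminus B_{j+1}$, let row $i$ of $Q$ be row $i$ of $P_j$, extended by zeros. The last fewer than $8/\ell$ rows are zero.

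Every row of $Q$ has norm at most $\sqrt\ell/2$. Summing widths over the blocks gives

$$w((I_N-Q)K)\le C\ell^{-1}N^{1-1/r}\log^2(2N).$$

Let $V$ be spanned by the right singular vectors of $I_N-Q$ with singular value at most $\sqrt\ell/2$. A unit vector $v\in V$ satisfies $|v_i|\le|(Qv)_i|+|v-Qv|\le\sqrt\ell$, which is the diagonal bound. Also $P_{V^\perp}=A(I_N-Q)$ for some $A$ with $\|A\|\le2/\sqrt\ell$, which gives the width bound. ∎

Call $(\mathbf x,\mathbf x')\in X^k\times X^k$ *$W$-good* if there are a matrix $T$ with $\|T\|\le2$ and a seminorm $p$ on $\mathbb R^k$ such that

$$\mathbb E\,p(\mathbf g)<W,\qquad\sup_{h\in\mathcal H}\big\{|Th(\mathbf x)-h(\mathbf x')|^2-p(h(\mathbf x))\big\}<W.\tag{9}$$

The inequalities are strict, so $(T,p)$ can be chosen from a fixed countable dense set, as a measurable function of $(\mathbf x,\mathbf x')$.

**Lemma 5.** *Let $\mathbf x$ consist of the inputs at $k$ fixed indices in $I$, and let $\mathbf x'\sim\rho_X^{\otimes k}$ be independent of $\mathbf x$. The pair fails to be $W$-good with probability at most*

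$$\frac1k+\frac{C\big(k^{1-1/r}\log^4(2k)+k\epsilon\big)}W.$$

*Proof.* Draw $2k$ i.i.d. points $t_{i,\pm}$ from $\rho_X$ and independent uniform signs $\varepsilon_i$. Set $\tilde x_i=t_{i,\varepsilon_i}$ and $x_i'=t_{i,-\varepsilon_i}$. By (1) and Kantorovich–Rubinstein duality for the metric $d^s$, we can generate $x_i$ from $\tilde x_i$, with the correct law, so that $\mathbb E\,d(x_i,\tilde x_i)^s\le C\epsilon$. Thus

$$\Theta:=\sup_{h\in\mathcal H}|h(\mathbf x)-h(\tilde{\mathbf x})|^2\quad\text{satisfies}\quad\mathbb E\Theta\le Ck\epsilon.$$

Condition on the $t_{i,\pm}$. Apply Lemma 4 at these points with $\ell=1/(32\log2k)$, and put $K'=P_{V^\perp}K$. For $v\in\mathbb R^{2k}$, let $v^{(1)}$ and $v^{(2)}$ be its coordinates at $\tilde{\mathbf x}$ and at $\mathbf x'$. Let $\Gamma$ be the diagonal matrix equal to $1$ on the former and $-1$ on the latter.

We have $P_V\Gamma P_V=\sum_i\varepsilon_iA_i$ with $A_i=a_{i,+}a_{i,+}^\top-a_{i,-}a_{i,-}^\top$, where the $a_{i,\pm}$ are the columns of $P_V$. Moreover $\|\sum_iA_i^2\|\le2\ell$. For symmetric $N\times N$ matrices, [21, Theorem 4.1] states that

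$$\Pr\Big\{\Big\|\sum_i\varepsilon_iA_i\Big\|\ge t\Big\}\le2N\exp\Big(-\frac{t^2}{2\|\sum_iA_i^2\|}\Big).$$

So $\|P_V\Gamma P_V\|\le1/2$ except with probability $1/k$. In that case $|v^{(1)}|\ge|v|/2$ on $V$. Hence there is $T$ with $\|T\|\le2$ and $Tv^{(1)}=v^{(2)}$ for all $v\in V$.

Next let $\Xi=\sup_{u\in K,\,e\in K'}|\langle u,\Gamma e\rangle|$. We claim that $\mathbb E\Xi\le Cw(K')$. The inner product is a difference of two sums of the form $\sum_i\varepsilon_iu_ie_i$. In each, replacing the signs by Gaussians costs a constant factor.

By (5), every $u\in K$ is a sum $\sum_{j\ge0}u^j$, where $\|u^j\|_\infty\le C2^{-j}$ and $u^j$ ranges over a set of size at most $\exp(C2^{jr})$. Fix $u^j$ and consider $\sup_{e\in K'}\sum_ig_iu^j_ie_i$ as a function of $\mathbf g$. Its mean and its Lipschitz constant are both at most $C2^{-j}w(K')$, because the symmetric set $K'$ has radius at most $Cw(K')$. Gaussian concentration now gives

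$$\mathbb E\Xi\le Cw(K')\sum_{j\ge0}2^{-j}(1+2^{jr/2})\le Cw(K').$$

Finally, take $h\in\mathcal H$, with restriction $u\in K$, and put $e=P_{V^\perp}u$. Then

$$|e|^2=\langle u,e\rangle\le2\langle u^{(1)},e^{(1)}\rangle+\Xi\le2\langle h(\mathbf x),e^{(1)}\rangle+2\sqrt\Theta\,|e|+\Xi,$$

so $|e|^2\le4\langle h(\mathbf x),e^{(1)}\rangle+4\Theta+2\Xi$. Since $u-e\in V$, we also have $|Th(\mathbf x)-h(\mathbf x')|\le3|e|+2\sqrt\Theta$. With $p(y)=72\sup_{e\in K'}\langle y,e^{(1)}\rangle$ it follows that

$$|Th(\mathbf x)-h(\mathbf x')|^2\le p(h(\mathbf x))+80\Theta+36\Xi,\qquad\mathbb E\,p(\mathbf g)\le72w(K').$$

Lemma 4 and Markov's inequality complete the proof. ∎

The points $\tilde x_i$ serve only to prove that $(T,p)$ exists. The converter never sees them.

**Proposition 4.** *If $\mathcal H$ is a ball, $1\le r<2$, $b\ge1/2$ and $0<\nu<\min\{b,1/r\}$, then $\Delta_m(\lfloor m^\nu\rfloor,\tau_m)\le Cm^{-c}$.*

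*Proof.* Put

$$n=\lfloor m^\nu\rfloor,\quad\gamma=\tfrac13(\min\{b,1/r\}-\nu),\quad k=\lfloor m^{1-\gamma}\rfloor,\quad W=m^\gamma(k^{1-1/r}+km^{-b}).$$

Run the first stage with $|S|=k$. Proposition 2 gives $\mathcal S\le Cm^{-c}$. Let $\mathbf x=(x_i)_{i\in S}$, and draw fresh inputs $\mathbf x'\sim\rho_X^{\otimes k}$. By Lemma 5 the pair is $W$-good except with probability $Cm^{-c}$. If it is not, use independent $N(0,8\tau^2)$ labels.

Otherwise choose $(T,p)$ as in (9), and form $\mathbf y^\pm=\mathbf y'\pm\tau\mathbf g$ with fresh noise $\mathbf g$. This is Gaussian cloning [12]: after the ideal first stage, $\mathbf y^+$ and $\mathbf y^-$ are conditionally independent $N(f(\mathbf x),2\tau^2I_k)$ vectors.

Let $\tilde f$ minimize $p(\mathbf y^+-h(\mathbf x))$ over $h\in\mathcal H$ to within 1. Then $h_0=(f-\tilde f)/2$ lies in $\mathcal H$, and $\mathbb E\,p(h_0(\mathbf x))\le\sqrt2\tau W+1$. Set

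$$\mathbf y''=\tilde f(\mathbf x')+T(\mathbf y^--\tilde f(\mathbf x))+\boldsymbol\zeta,\qquad\boldsymbol\zeta\sim N(0,8\tau^2I_k-2\tau^2TT^\top),$$

with $\boldsymbol\zeta$ drawn independently. Given the inputs and $\tilde f$, this vector is Gaussian. Its covariance is $8\tau^2I_k$ and its mean is $f(\mathbf x')+2(Th_0(\mathbf x)-h_0(\mathbf x'))$. By (9), its expected squared bias is at most $C\tau W$.

Keep $n$ of the $k$ pairs, chosen uniformly. Then $\mathcal D=0$ and $\mathcal A\le Cm^{-c}+C(nW/k)^{1/2}$. Since $nW/k\le Cm^{-\gamma}$ and $\sqrt8\tau\le\tau_m$, the claim follows from (6). ∎

*Proof of Theorem 1.* If $\nu<\nu^*$, then either $\nu<\min\{1,2b/3,4/(2+r)\}$ or $\nu<\min\{1,b,\alpha\}$. In the first case, combine (6) with Propositions 1 and 2. With $n=\lfloor m-3m/\log m\rfloor$, these also give the last assertion of the theorem.

In the second case, Proposition 3 applies if $\nu<2/(2+r)$. Otherwise $\mathcal H$ is a ball and $2/(2+r)\le\nu<1/r$. This forces $r<2$ and $b>1/2$. Since (5) remains true with $\max\{r,1\}$ in place of $r$, Proposition 4 applies. ∎

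## 6. Lower Bounds

In this section $n=\lfloor m^\nu\rfloor$, and $\tau$ denotes the noise level of the target. Let $X=\{0,1\}^{\mathbb N}$, with the uniform measure $\rho_X$. Define the metric by $d(x,x')^s=2^{-j/D}$, where $j$ is the length of the common prefix and $D$ is a large constant. Then (4) holds. A function of the first $k$ digits that is bounded by $2^{-k/D}$ has $C^s$ norm at most 3.

In all our examples the conditional distributions do not drift. The first $m$ marginals coincide and are within $m^{-b}$ of $\rho_X$ in the dual norm, and the later ones equal $\rho_X$. Thus (1) and (2) hold.

Our method is to prove impossibility for functions with independent random values, and then thin this family until it satisfies (5). The thinning is related to soft covering [22].

**Lemma 6.** *Let $\omega$ be a random element of a finite set. Let $P_\omega$ be laws on $Z^m$ with densities $\Lambda_\omega$ relative to a law $P_0$, where $\mathbb E_0\Lambda_\omega^2\le e^H$. Let $Q_\omega$ be laws on $Z^n$. Let a test $\phi(\omega,\mathbf z')\in\{0,1\}$ depend on $\mathbf z'$ through a statistic with at most $e^{m^2}$ values. Suppose that $\mathbb E\phi\ge1-\delta$ when $\mathbf z'\sim Q_\omega$, and that $\mathbb E\phi\le\delta$ when $\mathbf z'\sim\Psi P_\omega$, for every $\Psi$. Then there are $\omega_1,\dots,\omega_J$, with $J=\lceil m^3e^H\rceil$, such that every $\Psi$ satisfies*

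$$\max_jd_{TV}(\Psi P_{\omega_j},Q_{\omega_j})\ge1-2\delta-3m^{-1/2}.$$

*Proof.* Draw the $\omega_j$ as independent copies of $\omega$. For every $\Psi$, the average over $j$ of the probability that $\phi(\omega_j,\cdot)=1$ under $\Psi P_{\omega_j}$ is at most

$$\delta+\mathbb E_0\max_{\mathbf z'}\Big(\frac1J\sum_j\Lambda_{\omega_j}\phi(\omega_j,\mathbf z')-\mathbb E_\omega\Lambda_\omega\phi(\omega,\mathbf z')\Big).$$

By symmetrization and the maximal inequality for finitely many Rademacher sums, the second term has mean at most $2(2m^2e^H/J)^{1/2}\le3m^{-1/2}$. The corresponding average under the $Q_{\omega_j}$ has mean at least $1-\delta$. Some choice of the $\omega_j$ achieves at least the mean difference. ∎

Fix $0<a<1/2$, a small $\gamma\in(0,a)$, and $D\ge4/a$. Put $\theta=m^{-a}$ and $k=\lfloor Da\log_2m\rfloor$. Let $N=2^l$ be within a factor 2 of either $m^{1+\gamma}$ or $m^3$.

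The *site* of $x$ is the string of its digits in positions $k-l+1,\dots,k$. There are $N$ sites. A function of the site that is bounded by $\theta$ has $C^s$ norm at most 3. For each large $m$, let $\mathcal F_m$ be a set of at most $\exp(m^{1-2a+2\gamma})$ such functions.

**Lemma 7.** *Let $2a>2/(2+r)$, and let $\gamma$ be small enough. Then $\{0\}\cup\bigcup_m\mathcal F_m$ satisfies (5). So does its closed convex symmetric hull, provided that either $r>2$, or $N\asymp m^{1+\gamma}$ and $2a>1/r$.*

*Proof.* Only the sets with $m\le\eta^{-1/a}$ can contain functions of norm above $\eta$. The first claim follows because $(1-2a+2\gamma)/a<r$.

Let $B_j$ be the convex symmetric hull of the sets $\mathcal F_m$ with $2^j\le m<2^{j+1}$. The full hull lies in $\sum_jB_j$, and only $O(\log(1/\eta))$ summands matter at precision $\eta$. So it suffices to show $\log\mathcal N(B_j,\eta)\le C\eta^{-r'}$ for some $r'<r$, uniformly in $j$.

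Write $m=2^j$ and $\eta=m^{-t}$. We may assume $t\ge a$. The functions in $B_j$ depend on $l+O(1)$ digits, so a grid gives $\log\mathcal N(B_j,\eta)\le CN\log(1/\eta)$.

For a second bound we use Maurey's argument [23]. By Hoeffding's inequality, each element of $B_j$ is within $\eta$ of an average of $O(\theta^2\eta^{-2}\log N)$ signed generators. Hence

$$\log\mathcal N(B_j,\eta)\le Cm^{1-4a+2\gamma+2t}\log m.$$

The ratio of this exponent to $t$ is at most $\max\{2,(1-2a+2\gamma)/a\}$, which settles the case $r>2$. In the other case, use the better of the two bounds:

$$\sup_{t\ge a}\frac{\min\{1+\gamma,\ 1-4a+2\gamma+2t\}}t\le\max\Big\{\frac{1-2a}a,\frac1{2a}\Big\}+\frac{2\gamma}a<r.\qquad∎$$

To prove that the conversion error tends to 1, it is now enough to apply Lemma 6 with $H\le m^{1-2a+\gamma}$ and $\delta\to0$. We always take for $P_0$ the law with uniform inputs and $f=0$, and for $Q_\omega$ the Gaussian target. Our tests use only the site and one bit of each output pair, so for $n\le m$ the counting condition holds. Note that, given a converter's input and output, $\omega$ has its posterior law given the input alone.

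*Proof of Theorem 2.* One of the following four cases applies.

**Case 1: $\nu>1$.** Let $\mathcal H$ consist of the constants in $[-1,1]$, and use labels $\pm1$. Compare $f=0$ with $f=m^{-(1+\nu)/4}$. The distance between the input laws tends to 0. For $\tau=m^c$ with $c$ small, the distance between the target laws tends to 1. Thus $\liminf\Delta_m\ge1/2$.

**Case 2: $\nu>b$.** Choose $D$ with $b(1+2/D)<\nu$. Let $E_j$ be the set of sequences that begin with $j$ zeros, and put $f_j=2^{-j/D}\mathbf 1_{E_j}$. The closed convex symmetric hull of the $f_j$ has metric entropy $O(\log^2(1/\eta))$.

Take $2^{-j}\in(m^{-b}/4,m^{-b}/2]$. Draw the inputs from $\rho_X$ conditioned on $X\setminus E_j$, with noiseless labels. Then $f=0$ and $f=f_j$ give the same input law. The distance between their target laws tends to 1, because $n2^{-j(1+2/D)}m^{-2c}\to\infty$ for small $c$.

**Case 3: $4/(2+r)<\nu\le1$.** Here $r>2$. Choose $4/(2+r)<4a<\nu$ and $2\gamma<\nu-4a$. Put $N\asymp m^3$, $\tau=m^{\gamma/2}$ and $t=\theta/\tau$, so that $nt^4\to\infty$.

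On site $v$ let $f=\theta\xi_v\sigma_v$, where $\xi_v\in\{0,1\}$ and $\sigma_v\in\{\pm1\}$ are independent and uniform. Use uniform inputs and labels $\pm1$ with mean $f$. Then $H\le m\theta^2$.

Denote the output by $(x_j',y_j')_{j\le n}$. The test passes if the sites $v_j$ of the $x_j'$ are distinct and

$$\sum_j(2\xi_{v_j}-1)\mathbf 1\{|y_j'|>\tau\}\ge nt^2/10.$$

Under the target, the sites are distinct with probability tending to 1. The summands are then independent with mean $(\varphi(1)/2+o(1))t^2>t^2/9$. By Chebyshev's inequality, the test passes with probability tending to 1.

The input sites are also distinct with probability tending to 1. Averaging over the $\sigma_v$ shows that the $\xi_v$ then remain independent and uniform given the input. So for any converter output with distinct sites, the sum has conditional mean 0 and variance at most $n$. The test passes with probability tending to 0, uniformly over converters.

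**Case 4: $\max\{\alpha,2b/3\}<\nu\le1$.** We show that a converter must reuse many input sites to preserve the signal, and that this reuse exposes the drift.

Choose $\max\{\alpha,2b/3\}<2a<\nu$ and $\gamma<\nu-2a$, and take $D$ with $3a-2a/D>b$. Put $N\asymp m^{1+\gamma}$, $\tau=m^{\gamma/2}$ and $t=\theta/\tau$, so that $nt^2\to\infty$. On site $v$ let $f=\theta\sigma_v$, with independent uniform signs, and use labels $\pm1$.

Let $G\asymp\theta^{-2}$ be a power of 2. Group together the sites that differ only in their last $\log_2G$ digits. In each group independently, declare one uniformly chosen site *empty*, and spread its mass evenly over the other sites of the group. This defines the sampling marginal.

The change moves mass $1/G$ over a $d^s$-distance of at most $2\theta G^{1/D}$. Its dual norm is therefore at most $m^{-b}$. Also

$$\mathbb E_0\Lambda_\omega^2=\big((1+\theta^2)G/(G-1)\big)^m\le e^{Cm\theta^2}.$$

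Fix an integer $v_0>(1+\gamma)/\gamma$. With probability tending to 1, the input visits no site more than $v_0$ times, since $N(2m/N)^{v_0}\to0$. By the Chernoff bound, it also visits no group more than $2mG/N$ times. Given such an input, the posterior has two properties:

- The $\sigma_v$ are independent. Their means are 0 at unvisited sites and at most $v_0\theta$ in absolute value elsewhere.
- The empty sites are independent across groups, and each is uniform on the unvisited sites of its group.

Let $O$ be the set of output sites, and let $\hat\sigma_v$ be the sign of the first output label at $v$. The test passes if

$$\sum_{v\in O}\hat\sigma_v\sigma_v\ge\frac{nt}4\qquad\text{and}\qquad\#\{v\in O:v\text{ is empty}\}\ge\frac{|O|}G-\frac n{16v_0\tau G}.\tag{10}$$

Under the target, $|O|\ge n/2$ with probability tending to 1. Given $O$, the first sum has mean $|O|(2\Phi(t)-1)\sim|O|t\sqrt{2/\pi}$ and variance at most $n$. The count has mean $|O|/G$ and variance at most $n/G$. Since $n/(\tau^2G)\asymp nt^2\to\infty$, the test passes with probability tending to 1.

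Now condition on an input as above and on the output of any converter. If $O$ contains at most $n/(8v_0\tau)$ visited sites, the first sum has mean at most $nt/8$ and variance at most $n$. Otherwise the count has variance at most $2n/G$ and mean at most

$$\frac{|O|-n/(8v_0\tau)}{G(1-2m/N)}\le\frac{|O|}G-\frac n{9v_0\tau G},$$

where we used $m/N=o(1/\tau)$. In both situations, Chebyshev's inequality shows that (10) holds with probability $O(1/(nt^2))$.

In Cases 3 and 4, Lemmas 6 and 7 now give $\Delta_m(n,m^{\gamma/2})\to1$. ∎

*Proof of Theorem 3.* Choose $\alpha<2a<\nu$ and $\gamma<\nu-2a$. Take $N\asymp m^{1+\gamma}$, and $v_0$ as in Case 4. Put

$$p=m^{-\gamma},\qquad L=\frac\gamma2\log m,\qquad u=\sqrt{\gamma\log m},\qquad\tau=\frac{uL}{8v_0},\qquad t=\frac\theta\tau.$$

Use uniform inputs and independent uniform signs $\sigma_v$. On site $v$ let $y=L(B-p)$, where $B$ is a Bernoulli variable with mean $p+\theta\sigma_v/L$. Then $f=\theta\sigma_v$. Condition (3) holds for large $m$, because

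$$\mathbb E|y|^\ell\le2p\,e^L\ell!+(Lp)^\ell\le\ell!.$$

Moreover $H\le m\theta^2/(L^2p(1-p))\le m^{1-2a+\gamma}$.

An observation with $B=1$ raises the posterior odds of $\sigma_v=1$. One with $B=0$ multiplies them by $(1-p-\theta/L)/(1-p+\theta/L)$. So when no site is visited more than $v_0$ times, the $\sigma_v$ are conditionally independent with means at least $-2v_0\theta/L=-ut/4$.

Let $O$ be the set of output sites whose first label is below $-u\tau$. The test passes if

$$|O|\ge nm^{-\gamma}\qquad\text{and}\qquad\sum_{v\in O}\sigma_v\le-|O|\,ut/2.$$

Since $nm^{-\gamma}u^2t^2\to\infty$, Chebyshev's inequality shows that the output of any converter passes with probability tending to 0, uniformly over converters.

Under the target, each distinct output site belongs to $O$ independently with probability $m^{-\gamma/2+o(1)}$. So the first condition holds with probability tending to 1. Given $O$, its signs are independent with mean

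$$-\frac{\Phi(-u+t)-\Phi(-u-t)}{\Phi(-u+t)+\Phi(-u-t)}=-(1+o(1))\,ut.$$

Hence the second condition also holds with probability tending to 1. As $\tau$ is a constant multiple of $\log^{3/2}m$, Lemmas 6 and 7 complete the proof. ∎

## 7. Summary and Future Work

We determined the worst-case exponent for the number of i.i.d. Gaussian samples that can be simulated from an unbounded, non-identical sample. The result assumes a known limit marginal on a space of finite box dimension, and a regression function in a known class satisfying (5). It covers both general classes and balls. Above the exponent $\alpha$, a noise variance of order $\log^3m$ is necessary in the worst case.

The lower bounds concern full simulation. A particular class, or a particular learning task, may lose less. Our converters search over nets and are not claimed to be computationally efficient. Natural next questions are the sharp constant in the noise variance, regression functions outside $\mathcal H$, and dependent sampling.
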